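# Sharp Rates for Relative Density Ratio Optimization and Minimax-Optimal Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative density ratio optimization (RDRO) aligns a language model from $N$ preferred and $M$ non-preferred responses without a model of human preference. It assumes that the reference policy mixes the two response distributions with weights $\alpha$ and $1-\alpha$. Its known error bound has order $1/\sqrt N+1/\sqrt M$ and is finite only when all likelihood ratios stay away from zero and infinity. In this paper, we determine the worst-case rate of RDRO and the best rate available to any method. For a class of $2^d$ policies containing the target, we prove that the error of RDRO is $O\big(\frac d\alpha(\frac1N+\frac{1-\alpha}M)\big)$, in a stronger error measure and with no condition on the ratios. A lower bound shows that this is exact up to a universal constant. The minimax rate is smaller: it is $d/(N+\frac{\alpha^2}{(1-\alpha)^2}M)$ whenever this improves on trivial estimators. We give an estimator that attains it, and a version that remains consistent and minimax optimal when the mixture assumption fails by an unknown amount. All upper bounds allow misspecified and infinite model classes.

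## 1 Introduction

Language models are commonly tuned on human judgments of their outputs. Reinforcement learning from human feedback (Ouyang et al., 2022) and direct preference optimization (Rafailov et al., 2023) interpret these judgments through the Bradley–Terry model, and Kahneman–Tversky optimization (Ethayarajh et al., 2024) uses prospect theory. When the chosen preference model is wrong, additional data need not bring the policy closer to the distribution of preferred responses.

Direct density ratio optimization (DDRO) (Higuchi and Suzuki, 2025) avoids a preference model by fitting the ratio of the non-preferred and preferred distributions. Takahashi et al. (2026) introduced RDRO, which fits the bounded relative density ratio of Yamada et al. (2013) instead. RDRO has bounded per-sample gradient coefficients, and its main theorem bounds the estimation error by $O(1/\sqrt N+1/\sqrt M)$.

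That theorem leaves three questions open. First, its constants are infinite for the logistic loss used in practice, unless the ratios of all models lie in a compact subinterval of $(0,\infty)$. Second, it has no lower bound, so the true dependence on $N$, $M$ and $\alpha$ is unknown. Third, it requires the mixture assumption to hold exactly, which its authors list as a limitation. We answer all three.

Our contributions are the following.

- We prove a fast-rate oracle inequality for the unmodified RDRO objective, with universal constants and in squared total variation (Theorem 3.1). We show that its dependence on $N$, $M$, $\alpha$ and the class size is exact (Theorem 3.2).
- We show that shifting the logit of RDRO by $\log\alpha$ removes the factor $1/\alpha$ from the $1/N$ term, while the gradient coefficients remain bounded (Theorem 3.1).
- We determine the minimax rate, with and without the mixture assumption, and construct estimators that attain it (Theorems 3.3 and 3.4).

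## 2 Preliminaries

### 2.1 Problem Setup

Prompts $x$ and responses $y$ range over finite sets, as in Higuchi and Suzuki (2025). None of our bounds depends on the sizes of these sets. We write $z=(x,y)$.

The dataset $\mathcal D^+=(z_n^+)_{n=1}^N$ is i.i.d. from $p(x)p^+(y|x)$, and $\mathcal D^-=(z_m^-)_{m=1}^M$ is i.i.d. from $p(x)p^-(y|x)$. Our upper bounds allow the two datasets to depend on each other, for example through shared prompts. Our lower bounds use independent datasets.

We are given a reference policy $p_{\rm ref}$ and a class of policies $\mathcal H=\{p_\theta\}$. These are strictly positive, as softmax policies are, whereas $p^+$ and $p^-$ may have zeros. For a given $\alpha\in(0,1)$, the *mixture assumption* is

$$p_{\rm ref}=\alpha p^++(1-\alpha)p^-.\tag{1}$$

For a real function $u(y|x)$, let $\|u\|_x=\frac12\sum_y|u(y|x)|$ and $\|u\|=(\mathbb E_{p(x)}\|u\|_x^2)^{1/2}$. We use two error measures:

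$$\mathcal E(p)=\|p-p^+\|^2,\qquad \mathcal E_2(p)=\mathbb E_{p^+}\big[(p(y|x)-p^+(y|x))^2\big].$$

The first is the mean squared total variation distance. The second is the measure used for DDRO and RDRO. Since $|p(y|x)-p^+(y|x)|\le\|p-p^+\|_x$, we have $\mathcal E_2\le\mathcal E$. The gap can be large: if all response probabilities are at most $2^{-L}$, then $\mathcal E_2\le4^{-L}$ however poor the policy is.

We prove upper bounds for $\mathcal E$ and lower bounds for $\mathcal E_2$, so every result holds for both. The letters $c$ and $C$ denote positive universal constants.

### 2.2 Relative Density Ratio Optimization

Let $r_p=p/p_{\rm ref}$, $T_p=\log r_p$ and $r^*=p^+/p_{\rm ref}$. Under (1), $r^*\le1/\alpha$. With the softplus function $\varphi(t)=\log(1+e^t)$, RDRO minimizes

$$\frac1N\sum_{n}\big\{(1+\alpha)\varphi(T_p(z_n^+))-T_p(z_n^+)\big\}+\frac{1-\alpha}M\sum_m\varphi(T_p(z_m^-))\tag{2}$$

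over $p\in\mathcal H$. Up to an additive constant, the mean of (2) is $\mathcal L_1(p)=\mathbb E_{p_{\rm ref}}[\mathrm{Breg}_f(r^*\Vert r_p)]$, where

$$\mathrm{Breg}_f(u\Vert v)=f(u)-f(v)-f'(v)(u-v),\qquad f(t)=t\log t-(1+t)\log(1+t).$$

Theorem 3.1 of Takahashi et al. (2026) states that the minimizer $\hat p$ satisfies

$$\mathbb E[\mathcal E_2(\hat p)]\le\frac2{\alpha\mu}\Big[\inf_{\mathcal H}\mathcal L_1+4C_{\rm Lip}\{\alpha\mathcal R_N+(1-\alpha)\mathcal R_M\}\Big].\tag{3}$$

Here $\mathcal R_N,\mathcal R_M$ are Rademacher complexities, $\mu$ is a lower bound on $f''$, and $C_{\rm Lip}=L_1+L_2/\alpha$, where $L_1,L_2$ are Lipschitz constants of $\log(1+v)$ and $\log(1+1/v)$.

Because $f''(t)=1/(t(1+t))$, we have $\mu=0$ and $L_2=\infty$ unless the range of the ratios is restricted. We read $\mathcal R_N,\mathcal R_M$ as complexities of the ratios $r_p$; Appendix E shows that this reading is necessary.

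## 3 Proposed Method

We first place RDRO in a one-parameter family and analyze the whole family. We then turn to arbitrary estimators.

### 3.1 Shifted Relative Density Ratio Optimization

The logistic loss is centered at ratio one, but $r^*$ can reach $1/\alpha$, where the loss has little curvature. We therefore allow a shift. For $\tau\in[\alpha,1]$, put

$$\gamma=\frac\alpha\tau,\qquad w=\frac{1-\alpha}\tau,\qquad\nu=\frac1N+\frac wM,$$

$$\ell^+(t)=(1+\gamma)\varphi(t+\log\tau)-t,\qquad\ell^-(t)=w\,\varphi(t+\log\tau).$$

The empirical objective and the true risk are

$$\hat{\mathcal L}_\tau(p)=\frac1N\sum_n\ell^+(T_p(z_n^+))+\frac1M\sum_m\ell^-(T_p(z_m^-)),\qquad\mathcal L_\tau(p)=\frac1\tau\mathbb E_{p_{\rm ref}}\big[\mathrm{Breg}_f(\tau r^*\Vert\tau r_p)\big].$$

The choice $\tau=1$ is exactly RDRO. We call the choice $\tau=\alpha$ *shifted RDRO*.

The risk $\mathcal L_\tau$ is a Bregman divergence in $r$ whose generator has second derivative $1/(r(1+\tau r))$. Hence $\tau\mathcal L_\tau\le\mathcal L_1$, and shifting does not increase the approximation term $\frac\tau\alpha\inf\mathcal L_\tau$ that appears below.

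### 3.2 Stability Analysis

A sample enters the gradient as $\nabla_\theta\log p_\theta(y|x)$ multiplied by a derivative of $\ell^\pm$. At $t=\log r$, these derivatives are

$$c^+=\frac{\alpha r-1}{1+\tau r}\in[-1,\gamma],\qquad c^-=\frac{(1-\alpha)r}{1+\tau r}\in[0,w].\tag{4}$$

Thus every member of the family has bounded coefficients and stops raising a preferred response at $r=1/\alpha$. In particular, $\ell^+$ is $1$-Lipschitz and $\ell^-$ is $w$-Lipschitz.

### 3.3 Statistical Consistency Analysis

For a set $\mathcal A$ of policies and independent uniform signs $s_n$, let

$$\mathcal R_N^+(\mathcal A)=\mathbb E\sup_{p\in\mathcal A}\frac1N\sum_ns_nT_p(z_n^+),$$

and define $\mathcal R_M^-(\mathcal A)$ in the same way from $\mathcal D^-$.

**Theorem 3.1.** *Assume (1), let $\tau\in[\alpha,1]$, and let $\hat p$ minimize $\hat{\mathcal L}_\tau$ over $\mathcal H$.*

*(a) For every class $\mathcal H$,*

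$$\mathbb E[\mathcal E(\hat p)]\le\frac{4\tau}\alpha\Big[\inf_{\mathcal H}\mathcal L_\tau+2\mathcal R_N^+(\mathcal H)+2w\mathcal R_M^-(\mathcal H)\Big].$$

*(b) Suppose that $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_K$ and that $\sup_z|T_p-T_q|\le\varepsilon$ whenever $p,q$ lie in the same cell $\mathcal H_k$. Then*

$$\mathbb E[\mathcal E(\hat p)]\le\frac{16\tau}\alpha\Big[\inf_{\mathcal H}\mathcal L_\tau+9\nu\log K+(1+w)\varepsilon^2+2\max_k\mathcal R_N^+(\mathcal H_k)+2w\max_k\mathcal R_M^-(\mathcal H_k)\Big].$$

*In particular, for a finite class,*

$$\mathbb E[\mathcal E(\hat p)]\le\frac{16\tau}\alpha\inf_{\mathcal H}\mathcal L_\tau+144\Big(\frac\tau{\alpha N}+\frac{1-\alpha}{\alpha M}\Big)\log|\mathcal H|.\tag{5}$$

*Proof sketch.* Total variation can be computed from the responses with $r_p<r^*$ alone. There both ratios are at most $1/\alpha$, so global strong convexity is not needed. The fast rate comes from an exponential-moment inequality for the two-sample excess loss, which holds for arbitrary ratios. Appendix A gives the full proof. ∎

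Part (b) also covers infinite classes.

- **Parametric classes.** Suppose that $\theta$ lies in a ball of radius $R$ in $\mathbb R^d$ and that $\log p_\theta(y|x)$ is $G$-Lipschitz in $\theta$. We can take $K\le(1+4GR/\varepsilon)^d$, and each cell has complexity at most $\varepsilon$. With $\varepsilon=1/(N+M)$, bound (5) holds with $\log|\mathcal H|$ replaced by $Cd\log(2+GR(N+M))$.
- **Nonparametric classes.** Suppose that the log-policies have sup-norm entropy $O(\varepsilon^{-s})$ with $0<s<2$. Fix $\alpha$ and let $N=M=n$. Dudley's integral bounds the complexity of each cell by $O(\varepsilon^{1-s/2}/\sqrt n)$. The choice $\varepsilon=n^{-1/(2+s)}$ gives the rate $n^{-2/(2+s)}$, in place of $n^{-1/2}$.

For RDRO, no factor in (5) can be improved.

**Theorem 3.2.** *Let $\tau=1$, let $d\ge1$ be an integer, and suppose that $d\nu\le\alpha(1-\alpha)$. There is an instance satisfying (1), with $|\mathcal H|=2^d$ and $p^+\in\mathcal H$, on which every minimizer $\hat p$ of (2) satisfies*

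$$\mathbb E[\mathcal E_2(\hat p)]\ge c\,\frac d\alpha\Big(\frac1N+\frac{1-\alpha}M\Big).$$

*The instance also has a policy $q\ne p^+$ with $\mathcal E_2(q)\ge\mathcal L_1(q)/(64\alpha)$. Hence the factor $1/\alpha$ on the approximation term is necessary as well.*

*Proof sketch.* We couple a large error on responses with $r^*=1/\alpha$, where the loss is flat, to a perturbation on rare responses with $r^*\approx1$, where the loss is noisy. The noise then decides which policy is selected. Appendix B gives the full proof. ∎

### 3.4 Minimax-Optimal Alignment

We now drop assumption (1) and treat $\alpha$ as a nominal value. Define

$$\lambda=\frac{1-\alpha}\alpha,\qquad p^\dagger=p_{\rm ref}+\lambda(p_{\rm ref}-p^-),\qquad\Delta=\|p^\dagger-p^+\|.$$

The function $p^\dagger$, which may take negative values, is the solution of (1) for $p^+$. So $\Delta$ measures the violation of (1).

For example, suppose that the true mixture weight $\alpha(x)$ depends on the prompt. Then $p^\dagger-p^+=(\alpha(x)/\alpha-1)(p^+-p^-)$, and $\Delta^2\le\mathbb E[(\alpha(x)/\alpha-1)^2]$. RDRO can be inconsistent when $\Delta>0$: if $p^+=p^-\neq p_{\rm ref}$, the mean of (2) is $\mathbb E_{p^+}[2\varphi(T_p)-T_p]$, which is minimized by $p=p_{\rm ref}$.

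Let $\mathcal H$ be finite. Our estimators are built in three steps.

**Retraction.** For a policy $p$, let

$$\Pi p=p_{\rm ref}+\min\{1,\lambda/\|p-p_{\rm ref}\|_x\}\,(p-p_{\rm ref}).$$

At each prompt, this is a mixture of $p$ and $p_{\rm ref}$. Put $\mathcal G^-=\{\Pi p:p\in\mathcal H\}$ and $\mathcal G^+=\mathcal H\cup\mathcal G^-$.

**Scores.** For policies $p,q$, let $g=\frac12\operatorname{sgn}(q-p)$, and write $\langle u,g\rangle_x=\sum_yu(y|x)g(x,y)$. Define

$$U^+(z)=g(z),\qquad U^-(z)=\alpha^{-1}\langle p_{\rm ref},g\rangle_x-\lambda g(z),$$

$$X^\pm_{p,q}(z)=\|p-q\|_x\Big\{U^\pm(z)-\tfrac12\langle p+q,g\rangle_x\Big\}.$$

Let $\Gamma^\pm(p,q)$ be the average of $X^\pm_{p,q}$ over $\mathcal D^\pm$. It measures the evidence for $q$ against $p$. The score of $p$ is $S^\pm(p)=\max_{q\in\mathcal G^\pm}\Gamma^\pm(p,q)$.

**Selection.** The *basic estimator* minimizes $S^+$ over $\mathcal G^+$ if $N\ge M/\lambda^2$, and minimizes $S^-$ over $\mathcal G^-$ otherwise.

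The *adaptive estimator* takes $\delta\in(0,1)$, sets $\Lambda=\log(5|\mathcal H|^2/\delta)$, and forms

$$\mathcal C=\{p\in\mathcal G^-:S^+(p)\le18\Lambda/N\}.$$

It minimizes $S^-$ over $\mathcal C$ if this set is nonempty, and minimizes $S^+$ over $\mathcal G^+$ otherwise. Neither estimator uses $\Delta$ or $p(x)$.

To state the guarantees, let

$$\Psi(d,\Delta)=\min\Big\{1,\ \frac dN,\ \Delta^2+\lambda^2\min\Big\{1,\frac dM\Big\}\Big\}.$$

**Theorem 3.3.** *Let $\mathcal E_0=\min_{p\in\mathcal H}\mathcal E(p)$.*

*(a) Under (1), the basic estimator satisfies*

$$\mathbb E[\mathcal E(\hat p)]\le C\Big[\mathcal E_0+\frac{\log(2|\mathcal H|)}{N+M/\lambda^2}\Big].$$

*(b) For arbitrary $p^+$ and $p^-$, with probability at least $1-\delta$ the adaptive estimator satisfies*

$$\mathcal E(\hat p)\le C\big[\mathcal E_0+\Psi(\Lambda,\Delta)\big].$$

*Proof sketch.* A non-preferred sample gives an unbiased estimate of $\langle p^\dagger,g\rangle_x$ with range $\lambda$. The weight $\|p-q\|_x$ makes the mean and the variance of each test quadratic in the distance, which gives a fast rate. The retraction keeps the noise from sampling prompts on the same scale $\lambda$. Appendix C gives the full proof. ∎

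Under (1), Lemma A.1 gives $\mathcal E_0\le\frac4\alpha\inf_{\mathcal H}\mathcal L_1$. So the approximation term is at most a constant times the one in (3).

For an infinite class, apply the theorem to an $\varepsilon$-net in $\sup_x\|\cdot\|_x$. This replaces $\mathcal E_0$ by at most $2\inf_{\mathcal H}\mathcal E+2\varepsilon^2$, and $|\mathcal H|$ by the size of the net.

**Theorem 3.4.** *Fix any $\alpha\in(0,1)$, integers $N,M,d\ge1$, and $\Delta_0\ge0$. There are a prompt distribution, a reference policy and a class of $2^d$ policies with the following property. For every estimator $\hat p$, there are $p^+\in\mathcal H$ and $p^-$ with $\Delta\le\Delta_0$ such that*

$$\Pr\big[\mathcal E_2(\hat p)\ge c\,\Psi(d,\Delta_0)\big]\ge1/5.$$

*For $\Delta_0=0$, these distributions satisfy (1).*

*Proof sketch.* We apply Assouad's method with one biased coin per prompt. The permitted violation hides as much of the bias as possible from $\mathcal D^-$. Appendix D gives the full proof. ∎

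Thus, at a fixed confidence level, $\Psi(d,\Delta)$ is the minimax rate for all values of the parameters, and it can be attained without knowing $\Delta$.

Under (1), we have $\mathcal E(p_{\rm ref})\le(1-\alpha)^2\le\min\{1,\lambda^2\}$. Together with Theorems 3.3(a) and 3.4, this shows that the minimax expected error has order

$$\min\Big\{1,\ \lambda^2,\ \frac d{N+M/\lambda^2}\Big\}.$$

In this worst-case sense, one non-preferred sample is worth $\alpha^2/(1-\alpha)^2$ preferred samples.

### 3.5 Comparison of Convergence Rates

With $\tau=1$, the bound in Theorem 3.1(a) is never larger than (3), constants included, although it controls the larger error $\mathcal E$. Appendix E verifies this.

The table compares the rates for a class of $2^d$ policies containing $p^+$, under (1) and for large samples. The last column corresponds to labeling $n$ responses of the reference policy.

| Method | Error | $N=\alpha n$, $M=(1-\alpha)n$ |
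|---|---|---|
| RDRO, bound (3), for fixed $\alpha$ and bounded log-ratios | $O\big(\sqrt{d/N}+\sqrt{d/M}\big)$ | $O\big(\sqrt{d/n}\big)$ |
| RDRO, Theorems 3.1 and 3.2 | $\Theta\big(\frac d\alpha(\frac1N+\frac{1-\alpha}M)\big)$ | $\Theta\big(\frac d{\alpha^2n}\big)$ |
| Shifted RDRO, Theorem 3.1 | $O\big(\frac dN+\frac{\lambda d}M\big)$ | $O\big(\frac d{\alpha n}\big)$ |
| Minimax, Theorems 3.3 and 3.4 | $\Theta\big(\frac d{N+M/\lambda^2}\big)$ | $\Theta\big(\frac{(1-\alpha)d}{\alpha n}\big)$ |

Dividing the rate of RDRO by the minimax rate gives

$$\frac1\alpha\Big[1+\frac{\alpha^2}{1-\alpha}+\frac{(1-\alpha)N}M+\frac M{\lambda^2N}\Big].$$

Hence RDRO is rate-optimal exactly when $\alpha$ stays away from $0$ and $1$ and the two sample sizes are comparable. The values of $\alpha$, $N$ and $M$ in the experiments of Takahashi et al. (2026) are of this kind. When preferred responses are rare, RDRO loses a factor $1/\alpha$ in the last column, whereas shifted RDRO is optimal there for every $\alpha\le1/2$.

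## 4 Related Work

The closest results are the slow-rate bounds for DDRO (Higuchi and Suzuki, 2025) and RDRO (Takahashi et al., 2026). Both assume (1), and neither comes with a lower bound.

Rates faster than $n^{-1/2}$ are known for density ratio estimation under regularity conditions (Nguyen et al., 2010; Yamada et al., 2013; Kato and Teshima, 2021). Xu, Wei and Ma (2025) obtain rates for neural estimators of the relative density ratio. Their result for the classification loss assumes that the ratio is bounded away from the endpoints of its range, and it clips the model accordingly. Xu, Yu and Huang (2025) and Liu and Guo (2026) allow unbounded ratios under tail conditions, using clipped models. The finite-sample bounds for noise-contrastive estimation of Ryu et al. (2024) depend on worst-case ratios. Theorem 3.1 needs no clipping and no condition beyond (1).

Our shift plays the role of the noise-to-data ratio in noise-contrastive estimation (Gutmann and Hyvärinen, 2012). Jung et al. (2024) also shift the logit of an alignment loss, using an estimated mean reward.

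The rate $\log|\mathcal H|/N$ from preferred data alone is classical for maximum likelihood (Zhang, 2006; Foster et al., 2024). Rohatgi et al. (2025) obtain it under misspecification in Hellinger distance. Lemma A.2 adapts the exponential-moment argument of this literature to the RDRO loss, which is not a likelihood of the data.

Our scores are weighted Scheffé tests (Yatracos, 1985; Devroye and Lugosi, 2001), in the tradition of estimation by testing (Birgé, 2006; Baraud, 2021). Sun et al. (2019) use Scheffé tournaments for conditional distributions. Optimizing one sample's criterion inside a confidence set built from the other is an idea of Hanneke and Kpotufe (2019) from transfer learning. To our knowledge, the exact rate of RDRO, the effective sample size $N+M/\lambda^2$, and the rate $\Psi$ are new.

## 5 Conclusion, Limitations, and Future Work

We determined the worst-case rate of RDRO and removed the range conditions from its guarantee. We also found the minimax rate of alignment from pointwise labels under any violation of the mixture assumption.

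The results are theoretical, and we have not evaluated shifted RDRO on language models. The lower bounds concern the worst class of a given size, so particular classes may allow faster rates. The estimators of Section 3.4 compare all pairs of candidates and sum over responses, which is impractical for large models. Finding an objective suited to gradient training that attains $\Psi$ in every regime remains open.

## References

- Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields*.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
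- Ethayarajh, K., et al. (2024). KTO: Model alignment as prospect theoretic optimization. *ICML*.
- Foster, D. J., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- Gutmann, M. and Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*.
- Hanneke, S. and Kpotufe, S. (2019). On the value of target data in transfer learning. *NeurIPS*.
- Higuchi, R. and Suzuki, T. (2025). Direct density ratio optimization: A statistically consistent approach to aligning large language models. *ICML*.
- Jung, S., et al. (2024). Binary classifier optimization for large language model alignment. Preprint.
- Kato, M. and Teshima, T. (2021). Non-negative Bregman divergence minimization for deep direct density ratio estimation. *ICML*.
- Liu, R.-R. and Guo, Z.-C. (2026). Hellinger decision trees for density ratio estimation: Finite-sample guarantees. arXiv:2611.25936.
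- Mohri, M., Rostamizadeh, A., and Talwalkar, A. (2018). *Foundations of Machine Learning*. MIT Press.
- Nguyen, X., Wainwright, M. J., and Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*.
- Ouyang, L., et al. (2022). Training language models to follow instructions with human feedback. *NeurIPS*.
- Rafailov, R., et al. (2023). Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.
- Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. J. (2025). Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
- Ryu, J. J., Shah, A., and Wornell, G. W. (2024). A unified view on learning unnormalized distributions via noise-contrastive estimation. arXiv:2409.18209.
- Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A., and Langford, J. (2019). Model-based RL in contextual decision processes. *COLT*.
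- Takahashi, H., Iwata, T., Kumagai, A., Kanai, S., Yamada, M., Nishida, K., and Shinoda, K. (2026). Relative density ratio optimization for stable and statistically consistent model alignment. arXiv:2604.04410.
- Xu, S., Yu, Z., and Huang, J. (2025). Estimating unbounded density ratios: Applications in error control under covariate shift. arXiv:2504.01031.
- Xu, Y., Wei, Y., and Ma, L. (2025). Observation-level evaluation of generative models via the relative density ratio. arXiv:2510.25507.
- Yamada, M., Suzuki, T., Kanamori, T., Hachiya, H., and Sugiyama, M. (2013). Relative density-ratio estimation for robust distribution comparison. *Neural Computation*.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
- Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*

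## Appendix A. Proof of Theorem 3.1

We establish two lemmas and then prove the theorem. For a strictly positive policy $p$, write

$$\rho=\tau r_p,\qquad\rho^*=\tau r^*\le1/\gamma,\qquad Q=p_{\rm ref}/\tau=\gamma p^++wp^-.$$

Then $p=\rho Q$ and $p^+=\rho^*Q$. We let $\mathbb E_Q$ denote integration against $p(x)Q(y|x)$.

In this notation,

$$\ell^+=\log(1+1/\rho)+\gamma\log(1+\rho)+\log\tau,\qquad\ell^-=w\log(1+\rho).$$

Let $Z(p)=\hat{\mathcal L}_\tau(p)-\hat{\mathcal L}_\tau(p^+)$. This is finite almost surely, because $\rho^*>0$ on preferred samples. Since $\mathrm{Breg}_f(u\Vert v)=f(u)+\log(1+v)+u\log(1+1/v)$, we have $\mathbb E Z(p)=\mathcal L_\tau(p)$. As $\hat p$ minimizes $Z$ over $\mathcal H$,

$$\mathbb E Z(\hat p)\le\inf_{\mathcal H}\mathcal L_\tau.\tag{6}$$

Finally, define

$$H(p)=\mathbb E_Q\Big[\frac{(\sqrt\rho-\sqrt{\rho^*})^2}{1+\rho}\Big].$$

**Lemma A.1.** *We have $\mathcal E(p)\le\frac4\gamma\mathcal L_\tau(p)$ and $\mathcal E(p)\le\frac8\gamma H(p)$.*

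*Proof.* Fix $x$ and let $I=\{y:\rho<\rho^*\}$. Both policies sum to one, so $\|p-p^+\|_x=\sum_IQ(\rho^*-\rho)$. Also, $\sum_yQ\rho^*(1+\rho^*)\le1+1/\gamma\le2/\gamma$. The Cauchy–Schwarz inequality gives

$$\|p-p^+\|_x^2\le\frac2\gamma\sum_IQ\,\frac{(\rho^*-\rho)^2}{\rho^*(1+\rho^*)}.$$

On $I$, the last fraction is at most $2\,\mathrm{Breg}_f(\rho^*\Vert\rho)$, because $f''\ge f''(\rho^*)$ on $[\rho,\rho^*]$. It is also at most $4(\sqrt{\rho^*}-\sqrt\rho)^2/(1+\rho)$, because $(\sqrt{\rho^*}+\sqrt\rho)^2\le4\rho^*$. Averaging over $x$ proves both claims. ∎

**Lemma A.2.** *With $\kappa=1/(8\nu)$, we have $\mathbb E\,e^{-\kappa Z(p)}\le e^{-\kappa H(p)}$.*

*Proof.* Let $b=(1+\rho^*)/(1+\rho)$, and let $a=\rho b/\rho^*$ where $\rho^*>0$. Then $Z=Z^++Z^-$, where

$$-Z^+=\frac1N\sum_n(\log a+\gamma\log b)(z_n^+),\qquad-Z^-=\frac wM\sum_m\log b(z_m^-).$$

Put $s=2\kappa/N$ and $t=2\kappa w/M$. Both are at most $1/4$, so $2s(1+\gamma)\le1$ and $2t\le1$. The weighted AM–GM inequality gives

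$$a^sb^{\gamma s}\le1+2s(\sqrt a-1)+2\gamma s(\sqrt b-1),\qquad b^t\le1+2t(\sqrt b-1).$$

Using independence within each dataset and $1+u\le e^u$, we obtain

$$\mathbb E e^{-2\kappa Z^+}\le\exp\big(4\kappa\,\mathbb E_{p^+}[\sqrt a-1+\gamma(\sqrt b-1)]\big),\qquad\mathbb E e^{-2\kappa Z^-}\le\exp\big(4\kappa w\,\mathbb E_{p^-}[\sqrt b-1]\big).$$

By the Cauchy–Schwarz inequality and $Q=\gamma p^++wp^-$, we have $\mathbb E e^{-\kappa Z}\le e^{-2\kappa A}$, where

$$A=\mathbb E_{p^+}[1-\sqrt a]+\mathbb E_Q[1-\sqrt b]=\mathbb E_Q[(1+\rho^*)(1-\chi)],\qquad\chi=\frac{1+\sqrt{\rho\rho^*}}{\sqrt{(1+\rho)(1+\rho^*)}}.$$

Finally,

$$2(1-\chi)\ge1-\chi^2=\frac{(\sqrt\rho-\sqrt{\rho^*})^2}{(1+\rho)(1+\rho^*)},$$

so $2A\ge H(p)$. ∎

We also use three standard facts (Mohri et al., 2018; Boucheron et al., 2013).

1. By symmetrization and contraction, the expected one-sided uniform deviation of an $L$-Lipschitz loss is at most $2L$ times the Rademacher complexity of its arguments.
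2. If a function $W$ of $n$ independent variables changes by at most $B$ when one variable changes, then $\mathbb Ee^{s(W-\mathbb EW)}\le e^{s^2nB^2/8}$.
3. If $\mathbb Ee^{sY_k}\le e^{sv}$ for $k=1,\dots,K$ and some $s>0$, then $\mathbb E\max_kY_k\le v+(\log K)/s$.

**Proof of part (a).** By (4), (6) and fact 1,

$$\mathbb E\mathcal L_\tau(\hat p)\le\mathbb EZ(\hat p)+\mathbb E\sup_{\mathcal H}(\mathcal L_\tau-Z)\le\inf_{\mathcal H}\mathcal L_\tau+2\mathcal R_N^+(\mathcal H)+2w\mathcal R_M^-(\mathcal H).$$

The first claim of Lemma A.1 completes the proof. ∎

**Proof of part (b).** The closure of $\mathcal H_k$ is a compact set of strictly positive policies. Let $p_k$ minimize $\mathcal L_\tau$ on this closure. Define

$$W_k^\pm=\sup_{p\in\mathcal H_k}(\mathbb E_{p^\pm}-\hat{\mathbb E}_\pm)\big[\ell^\pm(T_p)-\ell^\pm(T_{p_k})\big],$$

where $\hat{\mathbb E}_\pm$ is the average over $\mathcal D^\pm$.

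Let $j$ index a cell containing $\hat p$. Since $\mathcal L_\tau(p_j)\le\mathcal L_\tau(\hat p)$, we have $Z(p_j)\le Z(\hat p)+W_j^++W_j^-$. Therefore

$$H(p_j)\le Z(\hat p)+\max_k\{H(p_k)-Z(p_k)\}+\max_kW_k^++\max_kW_k^-.\tag{7}$$

By Lemma A.2 and fact 3, the first maximum has mean at most $8\nu\log K$.

Changing one sample changes $W_k^+$ by at most $2\varepsilon/N$, and $W_k^-$ by at most $2w\varepsilon/M$. Facts 1–3, with $s=N$ and $s=M/w$ respectively, give

$$\mathbb E\max_kW_k^+\le2\max_k\mathcal R_N^+(\mathcal H_k)+\frac{\varepsilon^2}2+\frac{\log K}N,$$

$$\mathbb E\max_kW_k^-\le2w\max_k\mathcal R_M^-(\mathcal H_k)+\frac{w\varepsilon^2}2+\frac{w\log K}M.$$

Moreover, $\|\hat p-p_j\|_x\le1-e^{-\varepsilon}\le\varepsilon$ for every $x$. Lemma A.1 then gives

$$\mathcal E(\hat p)\le2\mathcal E(p_j)+2\varepsilon^2\le\frac{16}\gamma H(p_j)+2\varepsilon^2.$$

Combining this with (6), (7) and $\gamma\le1$ proves the bound. Taking singleton cells and $\varepsilon=0$ gives (5). ∎

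## Appendix B. Proof of Theorem 3.2

Let $\beta=\alpha(1-\alpha)$ and $c_0=2000^{-2}$, and set

$$\epsilon^2=c_0d\nu/\alpha,\qquad\eta^2=\epsilon^2/(1-\alpha).$$

The assumption $d\nu\le\beta$ gives $\epsilon\le\eta\le1/4$. Take $d$ equally likely prompts. Each has five responses, with the following probabilities.

| | $a_\pm$ | $b_\pm$ | $o$ |
|---|---|---|---|
| $p^+$ | $1/4$ | $\beta/4$ | $(1-\beta)/2$ |
| $p^-$ | $0$ | $\alpha/4$ | $1-\alpha/2$ |
| $q$ | $(1\pm\epsilon)/4$ | $\beta(1\pm\eta)/4$ | $(1-\beta)/2$ |

Define $p_{\rm ref}$ by (1). Then $p_{\rm ref}(a_\pm)=\alpha/4$, $p_{\rm ref}(b_\pm)=\beta(1+\alpha)/4$, and $r^*(b_\pm)=1/(1+\alpha)$.

Let $\mathcal H$ consist of the $2^d$ policies that agree with either $p^+$ or $q$ at each prompt. Objective (2) is a sum over prompts. So RDRO selects $q$ at prompt $j$ whenever $Z_j<0$, where

$$Z_j=\frac1N\sum_n\xi^+(z_n^+)+\frac1M\sum_m\xi^-(z_m^-),\qquad\xi^\pm=\mathbf 1\{x=j\}\big(\ell^\pm(T_q)-\ell^\pm(T_{p^+})\big).$$

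**Mean.** Since $f''(t)\le t^{-2}$, we have $\mathrm{Breg}_f(u\Vert u(1+e))\le e^2$ for $|e|\le1/4$. Thus

$$d\,\mathbb EZ_j=\mathcal L_1(q)\le\frac\alpha2\epsilon^2+\frac{\beta(1+\alpha)}2\eta^2\le2\alpha\epsilon^2.$$

**Variance.** For $r$ between $r_q(b_-)$ and $r_q(b_+)$, we have $3/8\le r\le5/4$ and $\alpha r\le5/8$. By (4), $c^+\le-1/6$ and $c^-\ge(1-\alpha)/6$ on this interval. Also, $T_q(b_+)-T_q(b_-)\ge2\eta$.

Hence the values of $\xi^+$ at $(j,b_+)$ and $(j,b_-)$ differ by at least $\eta/3$, and those of $\xi^-$ differ by at least $(1-\alpha)\eta/3$. If two outcomes each have probability $\pi$ and their values differ by $h$, the variance is at least $\pi h^2/2$. Therefore

$$s^2:=\operatorname{Var}Z_j\ge\frac1N\cdot\frac{\beta\eta^2}{72d}+\frac1M\cdot\frac{\alpha(1-\alpha)^2\eta^2}{72d}=\frac{\alpha\epsilon^2\nu}{72d}.$$

It follows that $\mathbb EZ_j\le2\sqrt{72c_0}\,s<s/104$.

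**Anti-concentration.** We have $|T_q-T_{p^+}|\le4\eta/3$ everywhere. So $Y=Z_j-\mathbb EZ_j$ is a sum of independent centered terms, each bounded by $3\eta\nu$. Hence

$$\mathbb EY^4\le3s^4+9\eta^2\nu^2s^2\le(3+648\,d\nu/\beta)s^4\le26^2s^4.$$

Hölder's inequality $s^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ gives $\mathbb E|Y|\ge s/26$. As $Y$ is centered, its negative part has mean at least $s/52$ and second moment at most $s^2$. The Paley–Zygmund inequality yields

$$\Pr[Z_j<0]\ge\Pr[Y<-s/104]\ge104^{-2}.$$

**Conclusion.** Selecting $q$ at one prompt contributes at least $\epsilon^2/(32d)$ to $\mathcal E_2$, through the responses $a_\pm$. Thus $\mathbb E\,\mathcal E_2(\hat p)\ge\epsilon^2/(32\cdot104^2)$, which is the first claim. The second follows from $\mathcal E_2(q)\ge\epsilon^2/32$ and $\mathcal L_1(q)\le2\alpha\epsilon^2$. ∎

## Appendix C. Proof of Theorem 3.3

We again begin with two lemmas.

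**Lemma C.1.** *For every policy $p$ and prompt $x$,*

$$\|\Pi p-p^\dagger\|_x\le2\min\{\lambda,\|p-p^\dagger\|_x\}.$$

*Proof.* We have $\|p^\dagger-p_{\rm ref}\|_x=\lambda\|p_{\rm ref}-p^-\|_x\le\lambda$ and $\|\Pi p-p_{\rm ref}\|_x\le\lambda$. This gives the first bound. The second follows from the triangle inequality and

$$\|\Pi p-p\|_x=(\|p-p_{\rm ref}\|_x-\lambda)_+\le\|p-p^\dagger\|_x.\qquad∎$$

Put $u^+=p^+$, $u^-=p^\dagger$, $\xi^+=9\Lambda/N$ and $\xi^-=9\lambda^2\Lambda/M$.

**Lemma C.2.** *With probability at least $1-\delta$, the following holds for both signs and every $p\in\mathcal G^\pm$:*

$$S^\pm(p)\le\tfrac92\|p-u^\pm\|^2+\xi^\pm,\tag{8}$$

$$\|p-u^\pm\|^2\le16S^\pm(p)+72\min_{q\in\mathcal G^\pm}\|q-u^\pm\|^2+16\xi^\pm.\tag{9}$$

*Proof.* Fix a sign and omit it. Let $(B,n)=(1,N)$ for the sign $+$, and $(B,n)=(\lambda,M)$ for the sign $-$. For $p,q\in\mathcal G$, write

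$$t=\|p-q\|_x,\qquad e_p=\|p-u\|_x,\qquad e_q=\|q-u\|_x.$$

Then $e_p,e_q\le2B$. This is immediate for the sign $+$, and follows from Lemma C.1 for the sign $-$.

Given $x$, the variable $U$ has mean $\langle u,g\rangle_x$ and lies in an interval of length $B$. Also, $\langle q-p,g\rangle_x=t$ and $|\langle u-p,g\rangle_x|\le e_p$. So, given $x$, the variable $X_{p,q}$ has mean at most $te_p-t^2/2$ and lies in an interval of length $Bt$.

With $\zeta=1/(9B^2)$, Hoeffding's lemma gives

$$\log\mathbb E[e^{\zeta X_{p,q}}\mid x]\le\zeta\big(te_p-\tfrac38t^2\big)\le\zeta\big(2e_p^2-\tfrac14t^2\big)\le\zeta\big(\tfrac94e_p^2-\tfrac18e_q^2\big).$$

The last step uses $e_q^2\le2t^2+2e_p^2$.

Both $v=\frac94\zeta e_p^2$ and $v'=\frac18\zeta e_q^2$ lie in $[0,1]$. Hence $e^{v-v'}\le(1+2v)(1-v'/2)\le1+2v-v'/2$. Averaging over $x$ gives

$$\mathbb Ee^{\zeta X_{p,q}}\le\exp\Big(\zeta\big[\tfrac92\|p-u\|^2-\tfrac1{16}\|q-u\|^2\big]\Big).$$

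By Chernoff's bound, with probability at least $1-e^{-\Lambda}$,

$$\Gamma(p,q)\le\tfrac92\|p-u\|^2-\tfrac1{16}\|q-u\|^2+9B^2\Lambda/n.\tag{10}$$

Over both signs there are at most $5|\mathcal H|^2$ ordered pairs. So (10) holds for all of them with probability at least $1-\delta$.

Maximizing (10) over $q$ gives (8). For (9), let $q$ be the element of $\mathcal G$ closest to $u$. Since $\Gamma$ is antisymmetric, $S(p)\ge-\Gamma(q,p)$. Applying (10) to the pair $(q,p)$ gives the claim. ∎

We work on the event of Lemma C.2. Let $p_0\in\mathcal H$ attain $\mathcal E_0$, and put $p_1=\Pi p_0$. Lemma C.1 gives $\|p_1-p^\dagger\|\le2(\sqrt{\mathcal E_0}+\Delta)$. Therefore

$$\|p_1-p^\dagger\|^2\le8(\mathcal E_0+\Delta^2),\qquad\mathcal E(p_1)\le(2\sqrt{\mathcal E_0}+3\Delta)^2\le13(\mathcal E_0+\Delta^2).\tag{11}$$

**Proof of part (a).** Here $\Delta=0$ and $u^+=u^-=p^+$. Each of $\mathcal G^+$ and $\mathcal G^-$ contains a policy with error at most $4\mathcal E_0$. By (8) and (9), a minimizer of the score satisfies $\mathcal E(\hat p)\le576\,\mathcal E_0+32\xi^\pm$.

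The estimator uses the sign with the smaller $\xi^\pm$, and this value is at most $18\Lambda/(N+M/\lambda^2)$. The estimator does not depend on $\delta$, so integrating the tail bound proves the claim. ∎

**Proof of part (b).** If $\mathcal C$ is nonempty, then $S^+(\hat p)\le2\xi^+$. Otherwise, (8) gives $S^+(\hat p)\le S^+(p_0)\le\frac92\mathcal E_0+\xi^+$. In both cases, (9) yields

$$\mathcal E(\hat p)\le144\,\mathcal E_0+48\xi^+.\tag{12}$$

Since also $\mathcal E(\hat p)\le1$, it remains to show that

$$\mathcal E(\hat p)\le C\big[\mathcal E_0+\Delta^2+\lambda^2\min\{1,\Lambda/M\}\big].\tag{13}$$

Suppose first that $p_1\in\mathcal C$. Then $\hat p\in\mathcal G^-$ and $S^-(\hat p)\le S^-(p_1)$. By (8), (9) and Lemma C.1,

$$\|\hat p-p^\dagger\|^2\le\min\big\{4\lambda^2,\ 144\|p_1-p^\dagger\|^2+32\xi^-\big\}.$$

Now (13) follows from (11) and $\mathcal E(\hat p)\le2\|\hat p-p^\dagger\|^2+2\Delta^2$.

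Suppose next that $p_1\notin\mathcal C$. Then $2\xi^+<S^+(p_1)\le\frac92\mathcal E(p_1)+\xi^+$. By (11), $\xi^+\le59(\mathcal E_0+\Delta^2)$. Substituting this into (12) gives (13). ∎

## Appendix D. Proof of Theorem 3.4

Take $d$ equally likely prompts, responses $\{0,1\}$, and $p_{\rm ref}\equiv1/2$. Put

$$\epsilon=\frac1{16}\min\Big\{1,\ \sqrt{d/N},\ \Delta_0+\lambda\min\{1,\sqrt{d/M}\}\Big\},\qquad\eta=\frac{(\epsilon-\Delta_0)_+}\lambda.$$

Then $\eta\le\frac1{16}\min\{1,\sqrt{d/M}\}$ and $\epsilon^2\ge\Psi(d,\Delta_0)/256$.

For $v\in\{-1,1\}^d$, define

$$p_v^+(1|j)=\tfrac12+v_j\epsilon,\qquad p_v^-(1|j)=\tfrac12-v_j\eta,$$

and let $\mathcal H=\{p_v^+\}$. Since $p^\dagger(1|j)=\frac12+v_j\lambda\eta$, the violation is $\Delta=\epsilon-\lambda\eta\le\Delta_0$.

For $0\le e\le1/16$, the Kullback–Leibler divergence between coins with success probabilities $\frac12\pm e$ is at most $4e^2/(\frac14-e^2)\le17e^2$. If $v$ and $v'$ differ in one coordinate, the divergence between the laws of the full data is therefore at most

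$$17(N\epsilon^2+M\eta^2)/d\le34/256.$$

By Pinsker's inequality, the total variation distance between these laws is at most $1/3$.

Draw $v$ uniformly at random. Let $\hat v_j$ be the sign of $\hat p(1|j)-\frac12$, with ties broken arbitrarily. The total variation bound gives $\Pr[\hat v_j\ne v_j]\ge1/3$ for every $j$.

The fraction $F\in[0,1]$ of wrong signs thus has mean at least $1/3$, which implies $\Pr[F\ge1/6]\ge1/5$. The same inequality holds for at least one fixed $v$. With two responses,

$$\mathcal E_2(\hat p)=\frac1d\sum_j\big(\hat p(1|j)-p_v^+(1|j)\big)^2\ge\epsilon^2F.$$

This proves the theorem with $c=1/1536$. ∎

## Appendix E. Details of the Convergence-Rate Comparison

**Theorem 3.1(a) implies (3).** Let $[u,v]\subset(0,\infty)$ be a nondegenerate interval that contains the values of all $r_p$ and on which $\mu$ and $L_2$ are computed. Each $r_p$ has mean one under $p_{\rm ref}$, so $u\le1\le v$. Hence

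$$\mu\le f''(1)=\tfrac12,\qquad C_{\rm Lip}\ge\frac{f''(u)}\alpha\ge\frac1{2\alpha u}.$$

The logarithm is $1/u$-Lipschitz on $[u,v]$. By contraction,

$$2\mathcal R_N^+(\mathcal H)\le4\alpha C_{\rm Lip}\mathcal R_N,\qquad2\mathcal R_M^-(\mathcal H)\le4\alpha C_{\rm Lip}\mathcal R_M.$$

Together with $4/\alpha\le2/(\alpha\mu)$, this shows that each term of Theorem 3.1(a) at $\tau=1$ is at most the corresponding term of (3).

**The complexity in (3) must be that of the ratios.** Takahashi et al. (2026) write it in terms of the probabilities $p_\theta(z)$. The following example shows that (3) would fail with that definition.

Take one prompt, $\alpha=1/2$, independent datasets with $N=M=n$, and $p^+=p^-=p_{\rm ref}$. There are two heavy responses of mass $1/4$ and $2n^3$ light responses of equal mass. The class contains $p^+$ and every policy with ratios $1.01$ and $0.99$ on the two heavy responses, ratio $3/2$ on half of the light responses, and ratio $1/2$ on the other half.

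All ratios lie in $[1/2,3/2]$, so $\mu$ and $C_{\rm Lip}$ are constants. The Rademacher complexity of the probabilities is $O(n^{-1/2})$.

With probability tending to one, no light response is observed twice, and at least $40\%$ of $\mathcal D^-$ is light. Some policy then has ratio $3/2$ on every light preferred sample and $1/2$ on every light non-preferred sample. Relative to $p^+$, it lowers (2) by at least $0.4\cdot\frac12\log\frac43>0.05$ on the light samples, and raises it by less than $0.02$ on the heavy ones.

So RDRO does not select $p^+$, and $\mathcal E_2(\hat p)\ge10^{-4}/32$. The right side of (3), with the complexity of the probabilities, would tend to zero.
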